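\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}[1]{\mathbf{1}_{#1}}
\newcommand{\LS}{\mathsf{A}^{\mathrm{LS}}_b}
\newcommand{\OM}{\mathsf{A}^{\mathrm{OM}}_{\lambda,\rho}}
\newcommand{\SR}{\mathsf{A}^{\mathrm{SR}}_{\lambda,\rho}}

\newtheorem{theorem}{Theorem}[section]

\title{Short Proofs of Tradeoffs in Learning-Augmented Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with optimal consistency and robustness can lose the whole benefit of its prediction under a tiny error. Benomar and Perchet proved that, in line search and one-max search, a random perturbation turns this jump into a linear dependence on the error. We give short, self-contained proofs of their theorems, for the same algorithms and with the same or better constants. In both problems, the effect of the perturbation is captured by one inequality that holds for every outcome of the noise, and one probability estimate. No auxiliary lemma, truncated integral or optimization is needed. We also shorten their analysis of ski-rental.
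\end{abstract}

\section{Introduction}

An online algorithm often has access to a prediction $y$ of an unknown parameter $x$ of its input. Following \citet{lykouris2018} and \citet{purohit2018}, one judges such an algorithm by its ratio to the offline optimum in three regimes:
\begin{itemize}
    \item Consistency: the worst ratio when $y=x$.
    \item Robustness: the worst ratio over all predictions.
    \item Smoothness: the dependence of the ratio on the error $\eta=|x-y|$.
\end{itemize}

\paragraph{Brittleness and randomization.}
The first two criteria do not control the third. An algorithm is called \emph{brittle} if arbitrarily small relative errors already push its ratio to the robustness bound \citep{angelopoulos2024}. \citet{benomar2025} showed that the Pareto-optimal algorithms of \citet{angelopoulos2023} for line search and of \citet{sun2021} for one-max search are brittle. Their main result is a remedy: noise of scale $\rho$ costs $O(\rho)$ in consistency, and makes the guarantee linear in the relative error, with slope $O(1/\rho)$ for $\rho\le1$. It is stated once for each problem, as their Theorems 2.3 and 3.4. (We use the numbering of the arXiv versions throughout.)

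\paragraph{Conventions.}
Some error terms below have a parameter in the denominator. When the parameter is zero, the term is read as $0$ if its numerator, including the factor $\eta$, is zero, and as $+\infty$ otherwise.

\subsection{Contributions}

We reprove all four theorems of \citet{benomar2025}, starting from the definitions of the algorithms. The two main proofs follow the same plan. Call a run a \emph{miss} if the perturbed prediction falls short of the target, or if the perturbed threshold exceeds every price. The original proofs integrate a noise-dependent bound over this event. We charge each miss a \emph{constant}, the gap between the consistency and the robustness of the unperturbed algorithm. Only the probability of a miss then has to be bounded, and the final constants do not suffer.

For \textit{line search} (Theorem~\ref{thm:LS}), the original argument uses a formula for the cost involving a logarithmic index, a separate comparison for $y\le x/b^2$, and a truncated first moment of the noise. All three steps disappear, and robustness is obtained along the way.

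For \textit{one-max search} (Theorem~\ref{thm:OM}), the original argument consists of four lemmas. The two that concern the random threshold each treat three ranges of the maximal price, and together require two truncated integrals and two one-variable minimizations. We replace the four lemmas by four short paragraphs that use none of these steps. The robustness bound also improves: it turns out that small perturbations cost no robustness at all.

For \textit{ski-rental}, the gain is more modest. We reduce the twelve cases in the proof of their Theorem 4.1 to five. Our proof of their Theorem 4.2 is their own argument, condensed by reusing an earlier bound.

\subsection{Related work}

\paragraph{Perturbing the prediction.}
The algorithms, the noise distributions and the original guarantees considered here are due to \citet{benomar2025} and the works they build on. We know of no other proof of their two main theorems. Earlier, \citet{kamali2020} shifted the prediction by a deterministic buffer in contract scheduling, and \citet{benomar2024} rescaled predictions randomly in non-clairvoyant scheduling. The closest later work is that of \citet{zaakour2026}, who apply the noise of Theorem~\ref{thm:LS} to randomized contract schedules. The slope in their Theorem 8 contains the term $2(R-C)/\rho$, where $R$ and $C$ are the robustness and consistency, and this has the same form as our charge for a miss. We therefore claim no novelty for this form, nor for the standard device of isolating a bad event. Our contribution is the direct derivation of the line search and one-max bounds from it.

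\paragraph{One-max search.}
The problem was studied without predictions by \citet{elyaniv2001}. \citet{croissant2025} designed a deterministic threshold that is both Pareto-optimal and smooth, and \citet{li2025} designed error-tolerant thresholds. Those theorems concern other algorithms, and do not imply the bounds for the random threshold. However, the threshold of \citet{croissant2025} agrees with the one studied here wherever the latter is deterministic. The sharper slope that we obtain for intermediate predictions is, after a change of parameters, the constant $\beta^*$ of their Theorem 3.4.

\section{Smoothness in Line Search}

A searcher starts at the origin and looks for a target at distance at least $1$. By symmetry, we place the target at $x\ge1$. In iteration $i=0,1,\dots$, the searcher walks to distance $d_i$ and back, switching sides between iterations. The cost is the distance walked until the target is met.

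\paragraph{Pareto-optimal algorithm.}
Let $b\ge2$. Given a prediction $z$, the algorithm $\LS$ of \citet{angelopoulos2023} picks an integer $k\ge0$ with $b^{k-2}<|z|\le b^k$, sets $d_i=|z|\,b^{i-k}$, and orients the search so that iteration $k$ turns at $z$. In particular, $d_i=d_0b^i$ with $d_0\le1$. If $|z|\le b^{-2}$ there is no such $k$, and we allow any $d_0\in(0,1]$ and either orientation. The cost is denoted by $\LS(x,z)$.

\begin{theorem}[{\citealp[Theorem 2.3]{benomar2025}}]\label{thm:LS}
Fix $b\ge2$ and $\rho\in[0,1]$, and let $\xi$ satisfy $\Pr(\xi\ge t)=(1+t)^{-2}$ for $t\ge0$. For $x\ge1$ and $y\in\R$, put $\eta=|x-y|$ and $z=(1+\rho\xi)y$. Then $\LS(x,z)/x\le1+\frac{2b^2}{b-1}$ for every outcome of $\xi$, and
\[
\frac{\E[\LS(x,z)]}{x}\le\frac{b+1+2\rho}{b-1}+
\begin{cases}
\dfrac{2(1+\rho)}{b-1}\cdot\dfrac{\eta}{x} & \text{if } y\ge x,\\[10pt]
\dfrac{4(b+1)}{\rho}\cdot\dfrac{\eta}{x} & \text{if } y<x.
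\end{cases}
\]
\end{theorem}

The last error term is the product of two factors. One is the gap $2(b+1)$ between the robustness $1+\frac{2b^2}{b-1}$ and the consistency $\frac{b+1}{b-1}$ of $\LS$. The other, $2\eta/(\rho x)$, bounds the probability of a miss.

\begin{proof}
Suppose that the target is found in iteration $m$. Summing over the earlier iterations gives
\begin{equation}\label{eq:cost}
\LS(x,z)\le x+\frac{2d_m}{b-1}\;.
\end{equation}
We always have $d_m\le b^2x$: either $m\le1$ and $d_m\le b$, or iteration $m-2$ turned back before reaching $x$. This proves robustness. If $z\ge x$, we also have $d_m\le z$, because $z$ is a turn point. Since $(1+\rho\xi)\max(x,y)$ is at least both $x$ and $z$, these two bounds yield
\[
d_m\le(1+\rho\xi)\max(x,y)+(b^2-1)\,x\,\indic{z<x}\;.
\]
Inserting this in \eqref{eq:cost} and using $\E[\xi]=\int_0^\infty(1+t)^{-2}\,\mathrm{d}t=1$, we get
\begin{equation}\label{eq:LS}
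\frac{\E[\LS(x,z)]}{x}\le1+\frac{2(1+\rho)}{b-1}\cdot\frac{\max(x,y)}{x}+2(b+1)\Pr(z<x)\;.
\end{equation}
If $y\ge x$, the probability vanishes and $\max(x,y)=x+\eta$, so \eqref{eq:LS} is the claim. If $y<x$, it remains to show that $\Pr(z<x)\le 2\eta/(\rho x)$. Let $W=\xi/(1+\xi)$. Its tail is $\Pr(W\ge w)=(1-w)^2$ on $[0,1]$, so $\Pr(W<w)\le2w$ for all $w\ge0$. As $\rho\le1$, the event $z<x$ implies
\[
\frac{\eta}{x}=1-\frac{y}{x}>1-\frac{1}{1+\rho\xi}=\frac{\rho\xi}{1+\rho\xi}\ge\rho W\;,
\]
and it therefore has probability at most $2\eta/(\rho x)$.
\end{proof}

\section{Smoothness in One-Max Search}

Prices $p_1,\dots,p_n\in[1,\theta]$ arrive one at a time, and exactly one must be accepted upon arrival. The benchmark is $p^*=\max_i p_i$. The rule with threshold $T$ accepts the first price that is at least $T$, or the last price if there is none. Its payoff $A$ satisfies
\begin{equation}\label{eq:payoff}
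A\ge1\quad\text{always},\qquad\qquad A\ge T\quad\text{if } p^*\ge T\;.
\end{equation}

\paragraph{Randomized algorithm.}
For $\lambda\in[0,1]$, let $c,r>0$ solve
\begin{equation}\label{eq:cr}
cr\theta=1\;,\qquad \frac1c=\frac{\lambda}{r}+1-\lambda\;.
\end{equation}
These are the consistency and robustness of the algorithm of \citet{sun2021}. We have $r\le1$, since $r>1$ would give $1/c\le1<r\theta$. The second equation then gives $r\le c\le1$. Given a prediction $y\in[1,\theta]$ of $p^*$, the algorithm $\OM$ of \citet{benomar2025} draws $U$ uniformly from $[0,1]$ and uses the threshold
\[
T=\begin{cases}
1/c & \text{if } y<1/c,\\
\lambda/r+(1-\lambda)cy & \text{if } 1/c\le y<1/r,\\
e^{-\rho U}/r & \text{if } y\ge1/r.
\end{cases}
\]
In the middle range, $1\le cy\le1/r$ gives $1/c\le T\le1/r$. Thus $T\le1/r$ in all three ranges, and $T\ge1/c$ in the first two. We write $\kappa=\E[e^{-\rho U}]=(1-e^{-\rho})/\rho$, with $\kappa=1$ for $\rho=0$.

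\begin{theorem}\label{thm:OM}
Fix $\lambda\in[0,1]$ and $\rho\ge0$. For $p\in[1,\theta]^n$ and $y\in[1,\theta]$, let $A=\OM(p,y)$ be the payoff and $\eta=|p^*-y|$. Then $\E[A]/p^*\ge\min(r,\kappa c)$, and
\[
\frac{\E[A]}{p^*}\ge
\begin{cases}
c-\dfrac{c\eta}{p^*} & \text{if } y<1/c,\\[10pt]
c-(1-\lambda)\max\big(1,\tfrac{r}{\lambda}\big)\dfrac{c\eta}{p^*} & \text{if } 1/c\le y<1/r,\\[10pt]
\kappa c-\dfrac{c-r}{\rho}\cdot\dfrac{\eta}{p^*} & \text{if } y\ge1/r.
\end{cases}
\]
\end{theorem}

Theorem 3.4 of \citet{benomar2025} is the same statement with $\kappa r$ in place of $\min(r,\kappa c)$, and $c/\lambda$ in place of $r/\lambda$. It follows because $\kappa\le1$ and $r\le c$. The stronger form shows that the robustness $r$ is preserved as long as $\kappa\ge r/c$.

\begin{proof}
Every lower bound on $A$ below comes from \eqref{eq:payoff}.

\medskip\noindent\textbf{Robustness.}
If $p^*<1/r$, then $A/p^*\ge1/p^*>r$. Otherwise $p^*\ge T$ for every outcome of $U$, so $\E[A]/p^*\ge\E[T]/\theta$. By \eqref{eq:cr}, this is at least $r$ in the first two ranges, and equals $\kappa c$ in the third.

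\medskip\noindent\textbf{Smoothness for $y<1/c$.}
We have $A\ge1>cy\ge cp^*-c\eta$.

\medskip\noindent\textbf{Smoothness for $1/c\le y<1/r$.}
Let $\Delta=(1-\lambda)c(y-p^*)$. The two equations in \eqref{eq:cr} give, respectively,
\[
T-cp^*=\lambda c(\theta-p^*)+\Delta
\qquad\text{and}\qquad
T-p^*=\frac{\lambda}{r}(1-cp^*)+\Delta\;.
\]
If $p^*\ge T$, the first identity yields $A\ge T\ge cp^*-|\Delta|$. If $p^*<T$, the second yields $A\ge1>cp^*-\frac{r}{\lambda}|\Delta|$ (for $\lambda=0$ it yields $\Delta>0$, and the bound is vacuous). The claim follows since $|\Delta|=(1-\lambda)c\eta$.

\medskip\noindent\textbf{Smoothness for $y\ge1/r$.}
If $p^*\ge T$, then $A/p^*\ge T/\theta=ce^{-\rho U}$. If $p^*<T$, then $A/p^*>1/T\ge r$. As $e^{-\rho U}\le1$, in both cases
\begin{equation}\label{eq:OM}
\frac{A}{p^*}\ge ce^{-\rho U}-(c-r)\,\indic{p^*<T}\;.
\end{equation}
Since $T\le ye^{-\rho U}$, the event $p^*<T$ implies
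\[
1+\rho U\le e^{\rho U}<\frac{y}{p^*}\le1+\frac{\eta}{p^*}\;,
\]
so it has probability at most $\eta/(\rho p^*)$. Taking expectations in \eqref{eq:OM} finishes the proof.
\end{proof}

\section{Smoothness and Average Cost in Ski-Rental}

A season has unknown length $x>0$. Renting costs $1$ per unit of time and buying costs $b>0$, so the offline optimum is $m=\min(x,b)$. Planning to buy at time $t$ costs $A=x$ if $x<t$, and $A=t+b$ otherwise.

Fix $\lambda\in(0,1]$ and $\rho\in[0,1]$, and let $\beta=1+\rho(\frac1\lambda-1)\in[1,\frac1\lambda]$. Given a prediction $y$, the algorithm $\SR$ of \citet{benomar2025} takes $t=\lambda b$ if $y\ge b$, and $t=\beta b$ if $y<b$. The case $\rho=1$ is due to \citet{purohit2018}.

\begin{theorem}[{\citealp[Theorem 4.1]{benomar2025}}]\label{thm:SR}
For $x,y>0$ and $\eta=|x-y|$, the cost $A=\SR(x,y)$ satisfies
\[
\frac{A}{m}\le\min\left(1+\frac1\lambda\;,\;1+\lambda+\Big(1+\frac{\lambda}{\rho}\Big)\frac{\eta}{m}\right).
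\]
\end{theorem}

The first bound comes from an inequality that holds for any purchase time, and that also serves in the average-case analysis.

\begin{proof}
\textbf{Robustness.} If $x\ge t$, then $m\ge\min(t,b)$. If $x<t$, then $A/m=\max(1,x/b)\le\max(1,t/b)$. In both cases,
\begin{equation}\label{eq:SR}
\frac{A}{m}\le\frac{t+b}{\min(t,b)}=
\begin{cases}
1+1/\lambda & \text{if } y\ge b,\\
1+\beta & \text{if } y<b,
\end{cases}
\end{equation}
which is at most $1+1/\lambda$.

\medskip\noindent\textbf{Smoothness.}
If $y\ge b$, then $b\le m+\eta$, so $A\le(1+\lambda)b\le(1+\lambda)(m+\eta)$, which suffices as $\rho\le1$. If $y<b$ and $x<t$, then $A=x\le m+\eta$. If $y<b$ and $x\ge t$, then $m=b$ and $\eta>t-b=\frac{\rho}{\lambda}(1-\lambda)b$, hence
\[
A-(1+\lambda)m=(t-b)+(1-\lambda)b\le\eta+\frac{\lambda}{\rho}\,\eta\;.\qedhere
\]
\end{proof}

The last theorem concerns a random prediction that tends to fall on the correct side of $b$.

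\begin{theorem}[{\citealp[Theorem 4.2]{benomar2025}}]
Fix $x>0$ and $Q\in[\frac12,1]$, and let $y$ be random with $\Pr(\indic{y\ge b}=\indic{x\ge b})\ge Q$. Then
\[
\frac{\E[\SR(x,y)]}{m}\le\max\left(2+\big(\tfrac1\lambda-1\big)\big((1-Q)\rho-Q\lambda\big)\;,\;1+\frac{1-Q}{\lambda}\right).
\]
\end{theorem}

\begin{proof}
Suppose that $x\ge b$. The ratio is $1+\lambda$ when $y$ is on the correct side, and at most $1+\beta$ otherwise, by \eqref{eq:SR}. Since $\beta\ge\lambda$, its mean is at most $1+Q\lambda+(1-Q)\beta$, which equals the first term. If $x<b$, the corresponding bounds are $1$ and $1+1/\lambda$, which give the second term.
\end{proof}

\end{document}
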